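# Sharp Bounds on Capacity and Learning Time for Self-Stabilization in ART 1

Claude

*Autonomous unpublished manuscript*

Carpenter and Grossberg proved that fast learning in their ART 1 network self-stabilizes after finitely many trials. This article makes their theorem quantitative for every Weber law parameter $L>1$ and every vigilance $0<\rho\le1$, with ties resolved in favor of subset templates. Let $\kappa$ be the least positive integer such that $(1-1/L)^\kappa\le\rho$. Any sequence formed from $n$ binary patterns commits at most $\kappa n$ nodes and contains at most $\kappa n^2$ learning trials, whatever the size of the network. For arbitrary sequences, the coefficient $\kappa$ in the node bound is optimal at every $L$ and $\rho$. For cyclic lists and unrestricted input dimension, the worst-case number of list presentations is exactly $n$ if $L(1-\rho)\le1$, and is of order $n^2$ for each fixed pair with $L(1-\rho)>1$. This determines the parameters for which the Carpenter–Grossberg conjecture on direct access is true. If $\rho<1$ and both $L$ and the number of nodes may grow with $n$, the worst case lies between $2^{n-1}$ and $n2^{n-1}$ presentations.

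## 1. INTRODUCTION: THE COST OF SELF-STABILIZATION

A system that organizes its own recognition code should finish in a reasonable time and with a reasonable amount of memory. Carpenter and Grossberg [1] showed that the adaptive resonance network now called ART 1 does finish. By their Theorem 5, fast learning stops after finitely many trials. By their Theorem 6, each input then has direct access to its category, unless the category level $F_2$ has run out of nodes.

These theorems do not say how many nodes or list presentations are needed. Carpenter and Grossberg conjectured that if $F_2$ has at least $n$ nodes, then $n$ cyclic presentations give direct access to all members of a list of $n$ patterns [1, Sect. 22]. The present article shows that both costs are governed by the integer

$$\kappa=\min\{k\ge1:(1-1/L)^k\le\rho\}\le 1+L\ln(1/\rho).\tag{1}$$

All results concern the fast learning model and tie convention of Section 2. The lower bounds allow the number $M$ of input features to be large.

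### A. *Capacity*

In any order of presentation, $n$ patterns commit at most $\kappa n$ nodes. If $F_2$ has more than $\kappa(n-1)$ nodes, every pattern is coded on every trial (Theorem 1). Some sequences need $\kappa(n-2\kappa)$ nodes (Theorem 3). The asymptotic worst-case cost is therefore exactly $\kappa$ nodes per pattern.

### B. *Learning Time*

Learning always ends within $\kappa n^2$ list presentations (Theorem 1). If $L(1-\rho)\le1$, which is the case $\kappa=1$, then $n$ presentations suffice (Theorem 2). For every other fixed choice of $L$ and $\rho$, some lists need a constant multiple of $n^2$ presentations (Theorem 4). For example, when $L=2$ the conjecture is true precisely for $\rho\ge\frac12$.

### C. *Large Values of $L$*

Fix $\rho<1$, and let $F_2$ have enough nodes. For suitable $L$ of order $n$, the bound $\kappa n^2$ is attained up to a factor depending only on $\rho$ (Theorem 5). For much larger $L$, learning can take $2^{n-1}$ presentations (Theorem 6).

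### D. *Earlier Work*

The closest work is that of Georgiopoulos, Heileman, and Huang. For small $L$ they bounded the number of presentations by the pattern size [2] and by the number of distinct pattern sizes [3]. They then showed that the conjecture, although true for small $L$, fails for certain large values of $L$ [4]. Related bounds for Fuzzy ART appear in [5], and for a variant with a very large choice parameter in [6].

Theorem 2 adapts the induction on pattern sizes from [3]. As I recall, its hypothesis already occurs in [5], in the form $L-1\le\rho/(1-\rho)$, for binary patterns of equal size. The distinctness of templates (Lemma 2) is also known from this line of work. To my knowledge, the bounds for all parameters in Theorem 1 and the lower bounds in Theorems 3–6 are new.

Section 2 states the model. Sections 3 and 4 prove the upper bounds, and Sections 5–8 construct the examples.

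## 2. SUMMARY OF THE MODEL

The hypotheses are those of [1, Sect. 18]. Theorems 2–4 of [1] reduce the network dynamics under these hypotheses to the following rules.

*Patterns and Templates*

An input pattern is a nonempty set $I\subseteq\{1,\dots,M\}$. Each of the $N$ nodes of $F_2$ is initially uncommitted. A committed node carries a set $V$, its template. If $V\subseteq I$, it is a *subset template* of $I$. Write

$$\alpha=L-1,\qquad \beta=\frac{\alpha}{\alpha+1}=1-\frac1L .$$

*Order Function*

After a common positive factor is removed, a committed node has the value

$$O(I,V)=\frac{|I\cap V|}{\alpha+|V|}.\tag{2}$$

The value of an uncommitted node depends on $I$ and on the initial traces of that node. By the Direct Access Inequality of [1], it is strictly less than

$$\frac{|I|}{\alpha+M}.\tag{3}$$

*Search and Learning*

Call a node *eligible* if it is uncommitted or if $|I\cap V|\ge\rho|I|$. Nodes are searched in order of decreasing value. Ineligible nodes are reset, and the first eligible node codes $I$. If that node was uncommitted, its template becomes $I$. Otherwise its template $V$ becomes $I\cap V$.

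If no node is eligible, $I$ is *rejected*. If the first node searched codes $I$, the trial is a *direct access*. A *learning trial* is one that commits a node or changes a template.

*Tie Convention*

The analysis in [1] takes the values to be distinct. Here, among nodes of equal value, committed nodes with subset templates are searched first. Other ties may be resolved arbitrarily.

*Learning Time*

For given $L$ and $\rho$, let $\tau(n)$ be the largest $t$ such that some list of $n$ distinct patterns, presented cyclically, has a learning trial in its $t$th presentation. The maximum is taken over all $M$, $N$, and admissible initial traces.

## 3. STABLE CATEGORY LEARNING: BOUNDS FOR ALL PARAMETERS

A pattern may move from node to node many times, because other patterns erode the templates it has formed. The proof below does not follow these moves. It charges each node to the last pattern that changed it.

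**THEOREM 1 (Capacity and learning time).** *Assume the model of Section 2, and present any sequence formed from $n$ distinct patterns.*

(i) *At most $\kappa n$ nodes are ever committed.*

(ii) *The number of learning trials is at most $\kappa n\min\{n,M\}$, and also at most $n2^{n-1}$.*

(iii) *If $N>\kappa(n-1)$, no pattern is ever rejected, and every trial without learning is a direct access.*

*Moreover, $\tau(n)\le\min\{\kappa n^2,\ n2^{n-1}\}$.*

Two lemmas are needed.

**LEMMA 1.** *Let $V$ be a subset template of $I$. If $W$ is a template with $x=|I\cap W|$ and $d=|W\setminus I|\ge1$, then*

$$O(I,W)>O(I,V)\iff |V|<\frac{\alpha x}{\alpha+d}.\tag{4}$$

*Suppose that $|I|<M$ and that $V$ is eligible at the start of a learning trial on which $I$ forms the template $Y$. Then $Y$ obeys the*

*Growth Inequality*
$$|V|<\beta|Y|.\tag{5}$$

*Proof.* The left side of (4) says that $x(\alpha+|V|)>|V|(\alpha+x+d)$, which simplifies to the right side.

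By the tie convention, the node that learns has a strictly larger value than $V$. If it is committed, (5) follows from (4), since $x=|Y|$ and $d\ge1$. If it is uncommitted, then $Y=I$, and (3) gives $O(I,V)<|I|/(\alpha+|I|+1)$. This again simplifies to (5). ∎

**LEMMA 2.** *No two committed nodes have the same template.*

*Proof.* Let $I$ form $Y$ on a learning trial, so that $Y\subseteq I$ and $|Y|\ge\rho|I|$. Another node with template $Y$ would be eligible and would have value $|Y|/(\alpha+|Y|)$. By (2) and (3), this exceeds the value of the node that learned, which is impossible. ∎

*Proof of Theorem 1.* Fix a time. Say that $I$ *owns* a committed node if $I$ caused the most recent learning at that node. Let $Y_1,\dots,Y_k$ be the templates owned by $I$, in the order of their formation. Each is a subset of $I$ of size at least $\rho|I|$.

When $Y_{j+1}$ was formed, $Y_j$ already had its present form. If $|I|<M$, the Growth Inequality therefore gives $|Y_j|<\beta|Y_{j+1}|$. If $k>\kappa$, it would follow that

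$$\rho|I|\le|Y_1|<\beta^\kappa|Y_{\kappa+1}|\le\rho|I|.$$

Hence $k\le\kappa$. If $|I|=M$, then $I$ can learn only by committing a node, and $k\le1$ by Lemma 2. Every committed node has an owner, so (i) follows.

A pattern causes learning at a given node at most once, since the template remains a subset of that pattern afterwards. A node also learns at most $M$ times, since its template shrinks and stays nonempty. This proves the first bound in (ii). Next, each template is the intersection of the patterns that have caused learning at its node. By Lemma 2, different nodes correspond to different sets of patterns. The sizes of all subsets of an $n$-element set sum to $n2^{n-1}$, which proves the second bound.

If $I$ is rejected, then all $N$ nodes are committed. None is owned by $I$, because such a node would be eligible. Thus $N\le\kappa(n-1)$. If $I$ is coded without learning, it is coded by an eligible subset template $V$. Every ineligible template $W$ has $|I\cap W|<|V|$, and so

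$$O(I,W)\le\frac{|I\cap W|}{\alpha+|I\cap W|}<O(I,V).$$

No reset occurs, and (iii) follows.

Finally, suppose that a whole list presentation passes without learning. Then each pattern is either rejected or has a subset template of maximal value among its eligible nodes. By the tie convention, no learning ever occurs again. The bound on $\tau(n)$ thus follows from (ii). ∎

*Remark.* Under an arbitrary tie rule, (5) holds with $\le$ in place of $<$. Statements (i)–(iii) then hold with $\kappa$ replaced by the least $k$ such that $\beta^k<\rho$. This changes $\kappa$ only when $\rho$ is a positive integer power of $\beta$.

## 4. DIRECT ACCESS AFTER $n$ PRESENTATIONS

When $\beta\le\rho$, the Growth Inequality leaves no room for improving on an eligible subset template.

**THEOREM 2 (Linear learning time).** *Suppose that $L(1-\rho)\le1$. If a list of $n$ patterns contains $m$ different pattern sizes, no learning occurs after its $m$th presentation. If $N\ge n$, every later trial is a direct access. Furthermore, $\tau(n)=n$.*

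*Proof.* Let the sizes be $s_1<\dots<s_m$. We show by induction that patterns of size $s_k$ cause no learning after presentation $k$. By the induction hypothesis, every template formed from presentation $k$ onwards has size at least $\rho s_k$.

Consider the trial of a pattern $I$ of size $s_k$ in presentation $k$. If $I$ is rejected, it is rejected forever, because templates only shrink. Otherwise it ends the trial with an eligible subset template, and that node remains eligible thereafter. If $|I|<M$, further learning by $I$ would give $\rho|I|<\beta|I|$ by (5), contrary to $\beta\le\rho$.

If $|I|=M$, then $k=m$, and no other pattern learns from presentation $m$ onwards. Either the trial of $I$ changes nothing, and the state stays fixed, or it creates the template $I$, and Lemma 2 prevents further learning. This finishes the induction. Direct access follows from Theorem 1(iii), since $\kappa=1$.

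For the lower bound, use the nested list of [1, Sect. 22]. Take $I_1\subset\dots\subset I_n$ with $|I_k|<\rho|I_{k+1}|$, presented in order of decreasing size. In presentation $t\le n$, the pattern $I_n$ commits a node, which the subsequent patterns contract to $I_t$. ∎

## 5. GENERATOR PAIRS: SHARPNESS OF THE CAPACITY BOUND

In all remaining examples, unused features are added until $M\ge s(\alpha+s)$, where $s$ is the largest pattern size. By (2) and (3), every template that meets $I$ is then searched before every uncommitted node. Thus a new node is committed only if no committed node is eligible, whatever the admissible initial traces.

*Generator Pair*

Let $S$ be a set and $\theta$ an integer with $\rho(|S|+1)\le\theta\le|S|$. The *generator pair* for $(S,\theta)$ consists of two consecutive patterns $G,G'$ of size $\lfloor\theta/\rho\rfloor$. Each is obtained by padding $S$ with features that occur in no other pattern.

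**LEMMA 3.** *Suppose that no template contains padding features of the pair.*

(i) *If every template has fewer than $\theta$ features in $S$, and an uncommitted node exists, the only effect of the pair is to create a node with template $S$.*

(ii) *If exactly one template has at least $\theta$ features in $S$, and it is a subset of $S$, the pair has no effect.*

*Proof.* Since $\theta-1<\rho\lfloor\theta/\rho\rfloor\le\theta$, a template is eligible for $G$ or $G'$ exactly when it shares at least $\theta$ features with that pattern. In (i), $G$ commits a node and $G'$ contracts it to $G\cap G'=S$. In (ii), both are coded by the subset template. ∎

In either case the hypothesis on padding is preserved.

*Critical Sizes*

Given a positive integer $x_0$, define $x_{k+1}=\lfloor x_k/\beta\rfloor+1$. Then

$$\beta(x_{k+1}-1)\le x_k<\beta x_{k+1},\qquad \beta^{-k}x_0\le x_k\le\beta^{-k}(x_0+k).\tag{6}$$

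These sizes increase as slowly as the Growth Inequality permits.

**THEOREM 3 (The coefficient $\kappa$ is optimal).** *For every $L$, $\rho$, and $n>2\kappa$, there is a sequence formed from $n$ distinct patterns, with $M$ sufficiently large, that commits at least $\kappa(n-2\kappa)$ nodes if that many exist. With fewer nodes, some pattern is rejected.*

*Proof.* If $\kappa=1$, take $n$ disjoint patterns. Otherwise $\rho<\beta^{\kappa-1}$. Put $r=n-2\kappa$. By (6), we may choose $x_0\ge r$ so large that $\rho(x_{\kappa-1}+2)\le x_0$. Define

$$W_k=\{1,\dots,x_k+1\}\quad(0\le k<\kappa),\qquad I_i=W_{\kappa-1}\setminus\{i\}\quad(1\le i\le r).$$

For $k=0,\dots,\kappa-1$ in turn, run through $i=1,\dots,r$, each time presenting the generator pair for $(W_k,x_k+1)$ and then $I_i$. This uses $r+2\kappa=n$ patterns.

We claim that step $(k,i)$ adds the template $W_k\setminus\{i\}$ and changes no other. Inductively, all older templates have size at most $x_k$, so the pair creates $W_k$. This template is eligible for $I_i$ and has value $x_k/(\alpha+x_k+1)$. An older template that is not a subset of $I_i$ has value at most $(x_k-1)/(\alpha+x_k)$, which is smaller. The older subset templates are $W_j\setminus\{i\}$ with $j<k$. Their sizes are below $\beta x_k$, so they lose to $W_k$ by (4). The claim follows.

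There are $\kappa r$ steps. If the nodes run out earlier, the first pattern of the next pair is rejected. ∎

## 6. CUTTERS AND DELAY LINES

Removing a feature from a template can raise its value for patterns that lack that feature. One contraction can therefore trigger the next. This section arranges such contractions to occur at the rate of one per list presentation. Put $\gamma=\alpha/(\alpha+2)$, so that $\beta^2<\gamma<\beta$.

*Cutter*

A *cutter* for a set $K$ is a pattern $J=K\cup E$, where the *tag* $E$ consists of at least two new features. It comes with an *anchor* $A$, with $E\subseteq A\subseteq J$, which satisfies the

*Anchor Inequalities*
$$\gamma|K|<|A|<\beta|K|,\qquad |A|\ge\rho|J|.\tag{7}$$

The generator pair for $(A,|A|)$ is placed at the head of the list. It exists because $|A|+1\le|J|$. The tag occurs only in $J$ and in this pair.

By Lemma 3, these pairs install all anchors during the first presentation. They have no further effect as long as each anchor is unchanged and is the only template that meets its tag. We assume this state of affairs in Lemmas 4 and 5. Every step of the constructions below preserves it.

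Call a template $U$ *harmless* for $K$ if at least one of the following holds:

(a) $|U\setminus K|\ge2$;

(b) $|U|<\beta|K|$;

(c) $U\not\subseteq K$ and $|U|<\beta|K|+1$.

All anchors are harmless by (a), because the sets $K$ contain no tags.

**LEMMA 4.** *Let a cutter $J$ for $K$ be presented.*

(i) *If all templates are harmless for $K$, no learning occurs.*

(ii) *If one template $W\supset K$ has size $|K|+1$ and all others are harmless, then $W$ contracts to $K$.*

(iii) *If some template $U\subseteq K$ has $|U|\ge\beta|K|$, no learning occurs. In this case $U$ is said to block the cutter.*

*Proof.* The anchor $A$ is an eligible subset template. A template that is not a subset of $J$ misses the tag, so its overlap $x$ with $J$ is at most $|K|$. Let $d\ge1$ be its number of features outside $J$, and suppose that it is harmless. In case (a), $\alpha x/(\alpha+d)\le\gamma|K|$. In cases (b) and (c), $x<\beta|K|$, so $\alpha x/(\alpha+d)<\beta^2|K|$. By (4) and (7), its value does not exceed that of $A$. This proves (i).

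In (ii), every subset template of $J$ has size less than $\beta|K|$. By (4), $W$ has a larger value than all of them, including $A$. It therefore has the largest value of all. It is eligible because $|K|>|A|$.

In (iii), $U$ is eligible because $|U|>|A|$. Every template that is not a subset of $J$ has $\alpha x/(\alpha+d)\le\beta|K|\le|U|$, so none has a larger value than $U$. ∎

*Delay Line*

Let $C_\theta\subset\dots\subset C_R$ be sets with $|C_x|=x$, where $\rho(R+1)\le\theta<R$. The *delay line* consists of the generator pair for $(C_R,\theta)$, followed by cutters for $C_\theta,C_{\theta+1},\dots,C_{R-1}$ in that order.

**LEMMA 5.** *Suppose that, when the delay line is reached, an uncommitted node exists, and every template has fewer than $\theta$ features in $C_R$ and is harmless for $C_\theta,\dots,C_{R-1}$. Then a new node is committed. In $R-\theta$ successive presentations it leaves the delay line with the templates $C_{R-1},C_{R-2},\dots,C_\theta$, provided that no pattern outside the line learns in the meantime. The line changes no other node.*

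*Proof.* By Lemma 3, the pair creates $C_R$ and then has no effect while this node has size at least $\theta$. Suppose that the node reaches the cutters with template $C_y$, where $y>\theta$. This template is harmless for $C_x$ when $x\le y-2$. The cutter for $C_{y-1}$ contracts it to $C_{y-1}$. For each $x\ge y$, the result is a subset of $C_x$, so it either satisfies (b) or blocks the cutter. By Lemma 4, exactly one feature is removed. ∎

We call this node the *moving node*, and these $R-\theta$ presentations a *cycle*.

## 7. QUADRATIC LEARNING TIME ABOVE THE THRESHOLD

A delay line can be used again once its moving node has been made small. By Lemma 2, each moving node must end with a different template. The next construction supplies a linear number of such templates using a linear number of patterns.

**THEOREM 4 (Quadratic learning time).** *Suppose that $L(1-\rho)>1$. There is a constant $c=c(L,\rho)>0$ such that, for all sufficiently large $n$, some list of $n$ distinct patterns, with $M$ sufficiently large, has the following property. For every $N\ge n$ and all admissible initial traces, both reset and learning occur after $cn^2$ cyclic presentations have been completed.*

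The final templates will be indexed by a tree. Fix an integer $b>1/\beta$, and take the complete ordered $b$-ary tree of height $H$, with leaves at height $0$. A vertex $u$ is *left of* $w$ if neither is an ancestor of the other and, at their last common ancestor, the branch towards $u$ comes first. In *preorder*, a vertex is preceded by its proper ancestors and the vertices left of it. In *postorder*, it is preceded by its proper descendants and the vertices left of it.

**LEMMA 6.** *If $x_0$ is sufficiently large in terms of $L$ and $b$, then for every $H$ there are sets $S_w$, indexed by the vertices, such that:*

(i) *$|S_w|=x_k$ when $w$ has height $k$, and $S_w\subset S_p$ when $p$ is the parent of $w$;*

(ii) *for such $w$ and $p$, the set $S_p\setminus S_w$ contains two features that belong to $S_u$ for every earlier sibling $u$ of $w$;*

(iii) *$|S_u\setminus S_w|\ge2$ whenever $u$ is left of $w$.*

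These sets are constructed in the Appendix.

*Proof of Theorem 4.*

*Step 1: The list.* The hypothesis says that $\rho<\beta$. Put $f(x)=\lceil\beta x\rceil-1$. Fix $x_0$ large enough for Lemma 6 and so that

$$f(x)\ge2,\qquad f(x)>\gamma x,\qquad f(x)\ge\rho(x+2)\qquad\text{for all }x\ge x_0.$$

Every set $K$ with $|K|\ge x_0$ then has a cutter with a two-element tag and an anchor of size $f(|K|)$. All cutters in this proof are of this kind.

Let $H\ge2$, $R=b^H$, and $\theta=\lceil\beta R\rceil$. By (6), $x_H/R\to0$ as $H\to\infty$. For large $H$, therefore, $x_H<\theta<R$ and $\theta\ge\rho(R+1)$. Call the set at the root $C_{x_H}$, and add new features one at a time to obtain $C_{x_H}\subset\dots\subset C_R$.

For each nonroot vertex $w$ with parent $p$, remove the features of $S_p\setminus S_w$ one at a time, beginning with the two given by Lemma 6(ii). This produces sets

$$S_p\supset K_1\supset K_2\supset\dots\supset K_q=S_w.$$

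The *block* of $w$ consists of cutters for $K_1,\dots,K_q$, in that order. The list has four parts:

1. the generator pairs of all anchors;
2. the delay line;
3. cutters for $C_{\theta-1},C_{\theta-2},\dots,C_{x_H}$;
4. the blocks of the nonroot vertices, in preorder.

*Step 2: Occupied vertices.* Let $\Omega$ be an initial segment of the postorder that omits the root. Suppose that $S_u$ is a template for each $u\in\Omega$. Let $w$ be a nonroot vertex of height $k$ with parent $p$, and let $K$ be one of the sets in its block. We claim that:

- if $w\in\Omega$, the cutter for $K$ is blocked;
- if $w\notin\Omega$, every $S_u$ with $u\in\Omega$ is harmless for $K$.

The first assertion holds because $S_w\subseteq K$ and $|S_w|=x_k\ge\beta(x_{k+1}-1)\ge\beta|K|$.

For the second, note that $u$ precedes $w$ in postorder. If $u$ has height less than $k$, then $|S_u|\le x_{k-1}<\beta x_k\le\beta|K|$, and (b) holds. Otherwise $u$ is either left of $p$ or an earlier sibling of $w$. If it is left of $p$, then (a) holds by Lemma 6(iii), since $K\subset S_p$. If it is an earlier sibling and $K\ne K_1$, then (a) holds by Lemma 6(ii). If it is an earlier sibling and $K=K_1$, then $S_u\not\subseteq K$ and

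$$|S_u|=x_k<\beta x_{k+1}<\beta|K|+1,$$

so (c) holds. This proves the claim.

*Step 3: One cycle.* Suppose that, when part 2 is reached, the templates are exactly the anchors and the sets $S_u$ with $u\in\Omega$. This is true in the first presentation, with $\Omega$ empty. Let $w^*$ be the next vertex in postorder, and suppose that it is not the root. We show that one cycle adds $S_{w^*}$ and changes nothing else.

Every existing template has size less than $\theta$. Each is harmless for all the sets $C_x$, since $|S_u|\le x_{H-1}<\beta x_H$. Thus Lemma 5 applies. While the moving node has size greater than $\theta$, it is harmless for every cutter in parts 3 and 4, by (a). By Step 2 and Lemma 4, these cutters do not learn, as Lemma 5 requires.

In the last presentation of the cycle, the moving node leaves part 2 with template $C_\theta$. Part 3 contracts it to the set at the root. Each block that precedes the block of $w^*$ belongs either to a vertex left of $w^*$ or to an ancestor of $w^*$. Vertices of the first kind are in $\Omega$, so their cutters are blocked. The ancestors and $w^*$ itself are not in $\Omega$. By Step 2 and Lemma 4(ii), their cutters contract the moving node successively to $S_{w^*}$.

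Step 2 now applies to $\Omega\cup\{w^*\}$ and shows that the remaining cutters do not learn.

*Step 4: Counting.* There are more than $R$ nonroot vertices, and each takes one cycle. The cycle of the last one therefore begins after at least

$$R(R-\theta)=R\lfloor R/L\rfloor\tag{8}$$

presentations. At its beginning, the first pattern of the delay line meets the ineligible templates $S_u$. It resets their nodes and commits a new one.

Parts 2 and 3 contain at most $R$ cutters. By (6), the number in part 4 is

$$\sum_{k=0}^{H-1}b^{H-k}(x_{k+1}-x_k)\le\frac R\beta\sum_{k=0}^\infty\frac{x_0+k+1}{(b\beta)^k}.$$

The series converges because $b\beta>1$. The list contains three patterns per cutter and two more. Its length is thus at most $BR$, for a constant $B=B(L,\rho)$. The cycles considered use one node per anchor and one per nonroot vertex, hence at most two nodes per cutter.

Given large $n$, choose the largest $H$ with $Bb^H\le n$. Bring the length up to $n$ by putting singleton patterns on new features at the head of the list. Each commits one node, whose template is harmless and is ineligible for every other pattern. The cycles considered then need at most $n$ nodes. Since $R>n/(Bb)$, the quantity (8) is at least $cn^2$. ∎

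**COROLLARY (Exact range of the conjecture).** *Fix $L$ and $\rho$. In the model of Section 2, the Carpenter–Grossberg conjecture holds for all $M$, all $n$, and all lists if and only if $L(1-\rho)\le1$. In that case $\tau(n)=n$. Otherwise $cn^2\le\tau(n)\le\kappa n^2$ for all large $n$, with $c=c(L,\rho)>0$.*

*Proof.* Combine Theorems 1, 2, and 4. ∎

## 8. LEARNING TIME WHEN $L$ IS LARGE

### A. *The Factor $\kappa$ Is Needed*

Theorem 4 holds $L$ fixed. Joining a delay line to the idea of Theorem 3 shows that the full product $\kappa n^2$ can be attained, up to a constant.

**THEOREM 5 (Sharpness of the product bound).** *Let $\rho<1$, let $r\ge2$ be an integer, and put $n=15r+2$ and $L=1+\lceil10r/(1-\rho)\rceil$. Then*

$$\tau(n)\ge r^3\ge c'\kappa n^2,$$

*where $c'>0$ depends only on $\rho$.*

*Proof.* The second inequality follows from (1). For the first, put

$$R=\alpha,\qquad\theta=R-r,\qquad a=R-4r,\qquad C_x=\{1,\dots,x\}.$$

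The choice of $L$ gives $R\ge10r$ and

$$\rho(R+4r)\le R-6r\le a-2,\qquad a-2\ge\alpha/2.\tag{9}$$

Also, $x-1<\beta x$ for $x\le R$, and $\gamma x<x-1$ for $x\ge a$. Hence each $C_x$ with $a\le x<R$ has a cutter with a tag of size $4r$ and an anchor of size $x-1$.

For $1\le i\le r$, let $I_i$ consist of $C_{a+r}\setminus\{i\}$ and a new tag of size $4r$. Give it an anchor, contained in $I_i$ and containing the tag, of size $a-2$. By (9), this anchor is eligible and has a generator pair.

The list consists of the generator pairs of all anchors, the delay line, the cutters for $C_{\theta-1},\dots,C_a$, and finally $I_1,\dots,I_r$. Its length is $3(4r+r)+2=n$. We claim that, with enough nodes, successive cycles leave behind the templates

$$C_y\setminus\{1\},\ \dots,\ C_y\setminus\{r\},\ C_y\qquad\text{for }y=a,\dots,a+r-1.\tag{10}$$

This gives $r(r+1)$ cycles of $r$ presentations each, as required.

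Suppose that an initial segment of (10) is present, and that its next member belongs to stage $y$. These old templates have size at most $y-1$. They are harmless for $C_x$ when $x\ge y$, while the cutters with $x<y$ are blocked by the templates $C_x$. Every old template and every anchor has fewer than $\theta$ features in $C_R$.

Consider $I_i$. Another pattern's anchor, or a moving node of size greater than $\theta$, has $d\ge2r+2$ features outside $I_i$ and overlap $x\le a+r-1$ with it. By (9),

$$\alpha x\le\alpha(a-2)+\alpha(r+1)\le(a-2)(\alpha+d).$$

By (4), its value does not exceed that of the anchor of $I_i$. Moreover, $I_i$ has an eligible subset template of size $y-2$: its anchor if $y=a$, and $C_{y-1}\setminus\{i\}$ otherwise. An old template that is not a subset of $I_i$ has overlap at most $y-2$, and so has a smaller value than this one. Thus no $I_i$ learns while the moving node has size greater than $\theta$.

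By Lemmas 4 and 5, the last presentation of the cycle contracts the moving node to $C_y$ before $I_1$ is presented. If $C_y\setminus\{i\}$ is already present, then $I_i$ does not learn. If it is absent, every subset template of $I_i$ has size at most $y-2<\beta(y-1)$, and so $C_y$ has the largest value. The first such $I_i$ contracts $C_y$ to $C_y\setminus\{i\}$, and the later patterns do not learn, by the preceding paragraph. If there is no such $i$, the template stays $C_y$. This proves the claim. ∎

### B. *Counting in Binary*

For still larger $L$, a single additional matched feature outweighs every difference in template size. The network can then be made to count.

**THEOREM 6 (Exponential learning time).** *For each $\rho<1$ there is a constant $B'$ such that, whenever $n\ge2$ and $L\ge B'4^n$,*

$$2^{n-1}\le\tau(n)\le n2^{n-1}.$$

*Proof.* The upper bound is in Theorem 1. Put $r=n-1$ and take $N\ge2^r$. Let $S$ have size $\sigma=\lceil2^r/(1-\rho)\rceil$, and choose disjoint subsets $D_0,\dots,D_{r-1}$ with $|D_j|=2^j$. For $0\le y<2^r$, obtain $V_y$ from $S$ by deleting those $D_j$ for which binary digit $j$ of $y$ is $1$. Then $|V_y|=\sigma-y\ge\rho\sigma$.

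Let $G$ be the first pattern of the generator pair for $(S,\sigma)$, and let $J_j=S\setminus D_j$. The list is

$$G,\ J_{r-1},\ \dots,\ J_0.$$

Choose $B'$ so that $\alpha\ge|G|^2$. By (2), templates are then ordered first by larger overlap with the input, and then by smaller size. Every template contains $V_{2^r-1}$, so all are eligible for each $J_j$.

We claim that at the start of presentation $t\le2^r$, the templates are the $V_z$ with $y<z<2^r$, where $y=2^r-t$. This is true for $t=1$. None of these templates is eligible for $G$, so $G$ commits a new node. No $J_j$ changes an old node: the result would be some $V_{z'}$ with $z'>z$, which is already present, contrary to Lemma 2.

Suppose inductively that, when $J_j$ is presented, the new template meets $S$ in $V_u$, where $u$ is obtained from $y$ by setting digits $0,\dots,j$ to zero. Its overlap with $J_j$ is $\sigma-(u+2^j)$.

- If digit $j$ of $y$ is $1$, then $u+2^j\le y$. The overlap exceeds the size of every old template, so the new node is chosen and loses $D_j$.
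- If digit $j$ of $y$ is $0$, then $y<u+2^j<2^r$. The template $V_{u+2^j}$ is already present, so the new node is unchanged, by Lemma 2.

For $y\ge1$, the new node therefore ends the presentation with template $V_y$. This proves the claim, and shows that $G$ commits a node in each of the first $2^r$ presentations. ∎

For example, take $\rho=\frac12$, $L=257$, and the list $\{1,\dots,16\}$, $\{3,\dots,8\}$, $\{1,2,4,\dots,8\}$. Four presentations are needed. They leave behind, in turn, the templates $\{4,\dots,8\}$, $\{3,\dots,8\}$, $\{1,2,4,\dots,8\}$, and $\{1,\dots,16\}$.

## 9. CONCLUDING REMARKS: WEBER LAW AND VIGILANCE

Vigilance confines the templates formed by a pattern $I$ to sizes between $\rho|I|$ and $|I|$. The Weber law makes the templates owned by $I$ differ in size by factors greater than $L/(L-1)$. The integer $\kappa$ counts how many such sizes fit into that range. With room for one, worst-case learning time is linear. With room for two or more, it is quadratic at fixed parameters.

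The best constant in Theorem 4 remains undetermined, as does the factor $n$ between the bounds of Theorem 6. Slow learning is not covered.

## APPENDIX

*Proof of Lemma 6.* Choose an integer $g$ with $\beta^{-g}\ge b$, and suppose that $x_0\ge(2b+1)gL$. The features are arranged in $g$ rows, numbered $0,\dots,g-1$, with positions indexed by the nonnegative integers. Each $S_w$ will consist of one interval in each row. Put

$$\delta_k=2b^{\lfloor k/g\rfloor}\le2\beta^{-k},\qquad \ell_{k,i}=\left\lfloor\frac{x_k+i}{g}\right\rfloor .$$

Then $\sum_i\ell_{k,i}=x_k$. Since $x_{k+1}-x_k>x_k/\alpha$, both $\ell_{k,i}$ and $\ell_{k+1,i}-\ell_{k,i}$ exceed $x_k/(gL)-1$. By (6), this last quantity is at least $2b\beta^{-k}$. Hence

$$\ell_{k,i}\ge b\delta_k,\qquad \ell_{k+1,i}-\ell_{k,i}\ge b\delta_k.\tag{A1}$$

A vertex $w$ of height $k$ is described by the digits $d_{H-1},\dots,d_k\in\{0,\dots,b-1\}$ of its path from the root. In row $i$, let $S_w$ consist of the $\ell_{k,i}$ consecutive positions that begin at

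$$\lambda_i(w)=\sum_{\substack{k\le j<H\\ j\equiv i\ (\mathrm{mod}\ g)}}d_j\delta_j .$$

Passing from a parent to a child of height $k$ moves one left endpoint to the right by at most $(b-1)\delta_k$ and leaves the others fixed. By (A1), every interval becomes shorter by at least $b\delta_k$. This proves (i).

For (ii), a first child needs only $|S_p\setminus S_w|\ge2$, which follows from (A1). Otherwise let $i\equiv k\pmod g$. Every earlier sibling $u$ satisfies

$$2\le\lambda_i(w)-\lambda_i(u)\le(b-1)\delta_k<\ell_{k,i}.$$

The positions $\lambda_i(w)-1$ and $\lambda_i(w)-2$ of row $i$ thus belong to every such $S_u$, and hence to $S_p$. They do not belong to $S_w$.

For (iii), let $j$ be the largest index at which the digits of $u$ and $w$ differ, so that $u$ has the smaller digit. Put $e=\lfloor j/g\rfloor$, and let $i\equiv j\pmod g$. Then

$$\lambda_i(w)-\lambda_i(u)\ge2b^e-2(b-1)\sum_{h=0}^{e-1}b^h=2.$$

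By (A1), $S_u$ has at least two positions in row $i$. Its first two lie outside $S_w$. ∎
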